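# A Short Proof of the Optimal Rate for Distributed Kernel Gradient Descent under the Minimum Error Entropy Principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu, Wu and Zhou showed that distributed kernel gradient descent for the minimum error entropy principle attains the minimax rate of least squares regression. We give a short and elementary proof of their theorem. The iteration is controlled by one scalar induction in an eigenbasis, and the randomness by one moment bound for independent sums. The proof also removes the logarithmic factor from the restriction on the number of local machines.

**Keywords.** Distributed learning, minimum error entropy, gradient descent, Hilbert–Schmidt norm, sample covariance

## 1 Introduction

A divide and conquer method splits a sample among several machines, runs the same algorithm on each, and averages the outputs. If there are not too many machines, the average converges as fast as an estimator computed from the whole sample. This is known for kernel ridge regression [20, 12], for spectral algorithms [7, 2, 11], and for least squares gradient descent [13].

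The minimum error entropy (MEE) principle [5] replaces the mean squared error by an entropy of the residuals. Its learning theory was studied in [8], and its kernel gradient descent implementation in [10]. The loss is non-convex and depends on pairs of observations. Hu, Wu and Zhou [9] nevertheless obtained the optimal rate for the distributed algorithm. Their proof develops concentration inequalities for distributed U-statistics and combines them with a series of estimates for operator products and sums of step sizes.

This paper gives a simpler proof of the main theorem of [9], in a slightly stronger form. It rests on three observations. (i) The MEE path can be compared with the least squares path once, deterministically, after which the loss plays no further role. (ii) The pairwise sums of least squares are sample covariances, so only averages of independent variables need to be estimated. (iii) If the perturbation of a gradient iteration is measured in the Hilbert–Schmidt norm, its effect can be bounded one eigendirection at a time, however the perturbed input varies with time. The third observation, Lemma 4.1, is the main simplification. We use no result of [9] and quote no concentration inequality.

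Section 2 states the theorem and compares it with earlier work. Section 3 contains the moment estimates and Section 4 two deterministic lemmas. The theorem is proved in Section 5, and Section 6 compares the two proofs. Table 1 collects the recurring symbols.

Table 1: Notation

| Notation | Meaning |
|---|---|
| $N,\ k,\ m=N/k$ | sample size, number of machines, local sample size |
| $\mathcal H,\ \lVert\cdot\rVert$ | the space of the pairwise kernel $\widetilde K$, and its norm |
| $\lVert\cdot\rVert_\rho,\ \lVert\cdot\rVert_{\rm HS}$ | the $L^2_{\rho_{\mathcal X}\times\rho_{\mathcal X}}$ norm and the Hilbert–Schmidt norm |
| $L,\ L_l$ | the integral operator and its empirical version on machine $l$ |
| $f_{t,l}$ | the MEE iterate on machine $l$ |
| $F_{t,l},\ F_t$ | the local and the population least squares iterates |
| $\lambda,\ \tau$ | $N^{-1/(2r+s)}$ and the sum of the step sizes |

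## 2 Main results

Let $\mathcal X$ be a compact subset of a Euclidean space, and let $\rho$ be a probability measure on $\mathcal X\times[-M,M]$ with marginal $\rho_{\mathcal X}$. Put $f_\rho(x)=\mathbb E[y\mid x]$. The target is $\widetilde f_\rho(x,x')=f_\rho(x)-f_\rho(x')$. A Mercer kernel $K$ on $\mathcal X$ induces the pairwise kernel

$$\widetilde K((x,x'),(u,u'))=K(x,u)+K(x',u')-K(x',u)-K(x,u').\tag{1}$$

Let $\mathcal H$ be its reproducing kernel Hilbert space, and write $\widetilde K_{(x,x')}=\widetilde K((x,x'),\cdot)$. As in [9], we normalize so that $\|\widetilde K_{(x,x')}\|\le1$. The integral operator

$$Lf=\iint f(x,x')\,\widetilde K_{(x,x')}\,d\rho_{\mathcal X}(x)\,d\rho_{\mathcal X}(x')$$

is of trace class on $\mathcal H$. It satisfies $0\le L\le I$ and $\|f\|_\rho=\|L^{1/2}f\|\le\|f\|$. The capacity and source conditions are

$$\mathcal N(\lambda)=\operatorname{Tr}\big[L(L+\lambda)^{-1}\big]\le C_0\lambda^{-s}\quad\text{for all }\lambda>0,\tag{2}$$

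$$\widetilde f_\rho=L^rg\quad\text{for some }g\in L^2_{\rho_{\mathcal X}\times\rho_{\mathcal X}}.\tag{3}$$

Recall that $L^{1/2}$ maps $L^2_{\rho_{\mathcal X}\times\rho_{\mathcal X}}$ into $\mathcal H$ with norm at most one [4]. For $r\ge\frac12$ we may therefore identify $\widetilde f_\rho$ with $L^{r-1/2}g_0$, where $g_0\in\mathcal H$ and $\|g_0\|\le\|g\|_\rho$.

The loss is given by a bandwidth $h>0$ and a function $G$ on $[0,\infty)$ such that $G'(0)=-1$, $-C_G\le G'<0$, and $|G'(v)+1|\le c_pv^p$ on $[0,1]$ for some $p>0$. Then $C_G\ge1$ and $|G'+1|\le C_G$, so

$$|G'(v)+1|\le\max\{c_p,C_G\}\,v^p\quad\text{for all }v\ge0.\tag{4}$$

An independent sample $\{(x_i,y_i)\}_{i=1}^N$ from $\rho$ is split, independently of its values, into blocks $D_1,\dots,D_k$ of size $m$. We identify each block with its set of indices.

**Definition 2.1.** *On machine $l$, set $f_{1,l}=0$ and*

$$f_{t+1,l}=f_{t,l}+\frac{\eta_t}{m^2}\sum_{i,j\in D_l}w_{ij}\,\xi_{ij}\,\widetilde K_{(x_i,x_j)},\tag{5}$$

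*where $\xi_{ij}=y_i-y_j-f_{t,l}(x_i,x_j)$ and $w_{ij}=-G'\big(\xi_{ij}^2/(2h^2)\big)$. The distributed output is $\bar f_{T+1}=\frac1k\sum_{l=1}^kf_{T+1,l}$.*

This is gradient descent for the MEE risk $-\frac{h^2}{m^2}\sum_{i,j}G\big(\xi_{ij}^2/(2h^2)\big)$. The displays (1) and (3) of [9] omit the square inside $G'$, and the latter has a misprinted sign. The iteration above is the one analyzed there; see [9, (37) and (42)].

**Theorem 2.2.** *Suppose that (2) and (3) hold with $0<s\le1$ and $r\ge\frac12$. Let $\eta_t=\eta t^{-\theta}$, where $0<\eta\le\min\{1/C_G,1\}$ and $0\le\theta<1$. Let $T$ be $\lfloor N/4\rfloor^{\frac1{(2r+s)(1-\theta)}}$, rounded either way to an integer, and let*

$$k\le N^{\frac{r-1/2}{2r+s}}.\tag{6}$$

*Then for every $h>0$ and $0<\delta<1$, with confidence at least $1-\delta$,*

$$\|\bar f_{T+1}-\widetilde f_\rho\|_\rho\le C^*\left\{N^{-\frac r{2r+s}}\Big(\log\frac{12}\delta\Big)^3+N^{\frac{p+3/2}{2r+s}}h^{-2p}\right\}.$$

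*The constant $C^*$ depends only on $r,s,p,\theta,\eta$ and the constants $M,C_0,C_G,c_p,\|g\|_\rho$ of the assumptions.*

This contains [9, Theorem 2.2]. That theorem assumes $r>\frac12$, divides the right side of (6) by $(\log N)^5$, and multiplies both terms of the bound by $(\log\frac{12}\delta)^4$. For large $h$ the rate is $N^{-r/(2r+s)}$, the minimax rate of least squares regression [3].

The closest earlier arguments are those of [9] and of Lin and Zhou [13]. We keep their plan of comparing the local paths with the population path and writing the error recursion in two ways. Integral operators and distributed U-statistics are also the tools of [18] for pairwise gradient descent. Semi-supervised and regularized versions of distributed MEE are treated in [17, 6].

For pointwise robust losses and constant step sizes, Meng, Mao and Guo [14] recently allowed $k$ up to $N^{\frac{2r+s-1}{4r+2s}}$, apart from logarithms, with $p+1$ in place of $p+\frac32$. They use an operator Bernstein inequality and refined bounds for operator products. Their theorem does not cover the pairwise loss, and we do not claim their exponents here.

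If $N<4$, then $T=0$ and the bound is trivial for every $k$. From now on $N\ge4$ and the hypotheses of Theorem 2.2 are in force. The symbol $\lesssim$ hides a constant with the same dependence as $C^*$. We fix

$$\lambda=N^{-\frac1{2r+s}}\le1,\qquad\tau=\sum_{t=1}^T\eta_t.$$

The bounds $\eta T^{1-\theta}\le\tau\le\eta T^{1-\theta}/(1-\theta)$, the choice of $T$, and (6) give

$$\lambda^{-1}\lesssim\tau\lesssim\lambda^{-1},\qquad\frac{\lambda^{-s}}N=\lambda^{2r},\qquad\frac{\lambda^{-s}}m\le\lambda^{r+\frac12}.\tag{7}$$

In particular $m\ge\lambda^{-1}$.

## 3 Moment inequalities for distributed sample covariances

For a random variable $W$ in a separable real Hilbert space, write $|W|_q=(\mathbb E\|W\|^q)^{1/q}$. The following lemma is a weak form of Rosenthal's inequality, proved by the classical counting argument. Sharp forms can be found in [16].

**Lemma 3.1.** *Let $W_1,\dots,W_n$ be independent and centered, with $\|W_i\|\le R$ and $\mathbb E\|W_i\|^2\le\sigma^2$. For every even $q\ge2$,*

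$$\Big|\frac1n\sum_{i=1}^nW_i\Big|_q\le q\max\Big\{\frac\sigma{\sqrt n},\frac Rn\Big\}.$$

*Proof.* Rescale so that $\max\{\sigma\sqrt n,R\}=1$, and expand

$$\Big\|\sum_iW_i\Big\|^q=\sum_{i_1,\dots,i_q}\langle W_{i_1},W_{i_2}\rangle\cdots\langle W_{i_{q-1}},W_{i_q}\rangle.$$

A term in which some index occurs exactly once has mean zero. Any other term has $d\le q/2$ distinct indices, each occurring at least twice. Its mean is at most $n^{-d}$, because $\|W_i\|\le1$ and $\mathbb E\|W_i\|^2\le1/n$. For each $d$ there are at most $\binom ndd^q\le n^d(q/2)^q/d!$ such terms. Hence $\mathbb E\|\sum_iW_i\|^q\le(\mathrm e-1)(q/2)^q\le q^q$. □

Define

$$L_lf=\frac1{m^2}\sum_{i,j\in D_l}f(x_i,x_j)\widetilde K_{(x_i,x_j)},\qquad b_l=\frac1{m^2}\sum_{i,j\in D_l}(y_i-y_j)\widetilde K_{(x_i,x_j)}.$$

The operator $L_l$ has finite rank, and $0\le L_l\le I$. The population version of $b_l$ is $b=\mathbb E[(y-y')\widetilde K_{(x,x')}]=L\widetilde f_\rho$, where $(x,y)$ and $(x',y')$ are independent with law $\rho$. We collect the sampling error of machine $l$ in one operator,

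$$\Delta_l:\mathcal H\oplus\mathbb R\to\mathcal H,\qquad\Delta_l(f,\alpha)=(L-L_l)f+\alpha(b_l-b).$$

With $\bar\Delta=\frac1k\sum_l\Delta_l$, put

$$\varepsilon_l=\|(L+\lambda)^{-1/2}\Delta_l\|_{\rm HS}\quad(1\le l\le k),\qquad\varepsilon_0=\|(L+\lambda)^{-1/2}\bar\Delta\|_{\rm HS}.$$

To estimate these we use the classical expression of a sample covariance through pairwise differences. The same link between pairwise least squares and centering is used for ranking in [15].

**Lemma 3.2.** *For every even $q\ge2$ and $1\le l\le k$,*

$$|\varepsilon_l|_q\lesssim q\,\lambda^{\frac r2+\frac14},\qquad|\varepsilon_0|_q\lesssim q^2\lambda^r.$$

*Proof.* Let $\phi_x=\int\widetilde K_{(x,u)}\,d\rho_{\mathcal X}(u)$, so that $\|\phi_x\|\le1$. By (1), $\widetilde K_{(x,x')}=\phi_x-\phi_{x'}$ and $\mathbb E\phi_x=0$. Attach to an observation $(x,y)$ the centered vectors

$$a=(L+\lambda)^{-1/2}\phi_x\in\mathcal H,\qquad c=(-\phi_x,\ y-\mathbb Ey)\in\mathcal H\oplus\mathbb R.$$

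Write $a\otimes c$ for the operator $v\mapsto\langle c,v\rangle a$, whose Hilbert–Schmidt norm is $\|a\|\|c\|$. Write $\mathbb E_l$ for the average over $D_l$. The operator

$$\frac1{m^2}\sum_{i,j\in D_l}(a_i-a_j)\otimes(c_i-c_j)=2\,\mathbb E_l(a\otimes c)-2\,\mathbb E_la\otimes\mathbb E_lc$$

sends $(f,\alpha)$ to $(L+\lambda)^{-1/2}(\alpha b_l-L_lf)$. Its population version $2\,\mathbb E(a\otimes c)$ sends $(f,\alpha)$ to $(L+\lambda)^{-1/2}(\alpha b-Lf)$. Subtracting gives

$$(L+\lambda)^{-1/2}\Delta_l=2(\mathbb E_l-\mathbb E)(a\otimes c)-2\,\mathbb E_la\otimes\mathbb E_lc.\tag{8}$$

We have $\|c\|\le1+2M$ and $\|a\|\le\lambda^{-1/2}$. Since $L=2\,\mathbb E(\phi_x\otimes\phi_x)$, we also have $\mathbb E\|a\|^2=\mathcal N(\lambda)/2$. Thus each $W\in\{a,\ c,\ a\otimes c\}$ satisfies $\|W\|\lesssim\lambda^{-1/2}$ and $\mathbb E\|W\|^2\lesssim\lambda^{-s}$. By Lemma 3.1, an average of $n\ge\lambda^{-1}$ independent copies of $W-\mathbb EW$ has $|\cdot|_q$ norm $\lesssim q\sqrt{\lambda^{-s}/n}$. By (7), this quantity is at most $q\lambda^{r/2+1/4}$ for $n=m$, and equals $q\lambda^r$ for $n=N$.

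The first claim follows from (8) and $\|\mathbb E_lc\|\le1+2M$. For the second, average (8) over $l$. The first term becomes a centered average over all $N$ observations. The Minkowski and Cauchy–Schwarz inequalities then give

$$|\varepsilon_0|_q\lesssim q\lambda^r+\frac1k\sum_{l=1}^k|\mathbb E_la|_{2q}\,|\mathbb E_lc|_{2q}\lesssim q\lambda^r+q^2\lambda^{r+\frac12}.\qquad\square$$

## 4 Lemmas

The first lemma is the key to the proof. It asks only that the inputs $v_t$ be bounded, so they may depend on the data in any way. Estimating a Hilbert–Schmidt norm coordinatewise in an eigenbasis is a familiar device in operator perturbation theory; compare [1].

**Lemma 4.1.** *Let $S$ be a compact self-adjoint operator on $\mathcal H$ with $0\le S\le I$, and let $B:\mathcal H\oplus\mathbb R\to\mathcal H$ be Hilbert–Schmidt. Suppose that $u_1=0$ and*

$$u_{t+1}=(I-\eta_tS)u_t+\eta_tBv_t,\qquad\|v_t\|\le V\qquad(1\le t\le T).$$

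*Then for all $t\le T+1$,*

$$\|(S+\lambda)^{1/2}u_t\|\le(1+\lambda\tau)\,V\,\|(S+\lambda)^{-1/2}B\|_{\rm HS}.$$

*Proof.* Take an orthonormal basis with $Se_j=\sigma_je_j$, and put $\beta_j=V\|B^*e_j\|$. Since $0\le\eta_t\sigma_j\le1$,

$$|\langle u_{t+1},e_j\rangle|\le(1-\eta_t\sigma_j)\,|\langle u_t,e_j\rangle|+\eta_t\beta_j.$$

By induction, $\sigma_j|\langle u_t,e_j\rangle|\le\beta_j$ and $|\langle u_t,e_j\rangle|\le\beta_j\sum_{i<t}\eta_i$. Hence

$$(\sigma_j+\lambda)\,|\langle u_t,e_j\rangle|\le(1+\lambda\tau)\,\beta_j.$$

Square this, divide by $\sigma_j+\lambda$, and sum over $j$. The claim follows because $\sum_j\|B^*e_j\|^2/(\sigma_j+\lambda)=\|(S+\lambda)^{-1/2}B\|_{\rm HS}^2$. □

The second lemma changes the weight from $L$ to $L_l$. It takes the place of the second order resolvent decomposition of [12, 7].

**Lemma 4.2.** *For $1\le l\le k$,*

$$\|(L_l+\lambda)^{-1/2}\Delta_l\|_{\rm HS}\le(1+\lambda^{-1/2}\varepsilon_l)\,\varepsilon_l.$$

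*Proof.* For $u\ne0$, let $P=\|(L+\lambda)^{1/2}u\|$ and $Q=\|(L_l+\lambda)^{1/2}u\|$. Then

$$P^2-Q^2=\langle\Delta_l(u,0),u\rangle\le\varepsilon_l\|u\|P\le\lambda^{-1/2}\varepsilon_l\,QP.$$

Dividing by $P+Q$ gives $P\le(1+\lambda^{-1/2}\varepsilon_l)Q$. So $(L+\lambda)^{1/2}(L_l+\lambda)^{-1/2}$ has operator norm at most $1+\lambda^{-1/2}\varepsilon_l$, and so does its adjoint. Composing the adjoint with $(L+\lambda)^{-1/2}\Delta_l$ proves the claim. □

## 5 Proof

Define the local and the population least squares paths by $F_{1,l}=F_1=0$ and

$$F_{t+1,l}=F_{t,l}+\eta_t(b_l-L_lF_{t,l}),\qquad F_{t+1}=F_t+\eta_t(b-LF_t).$$

The population path is handled by the standard calculation of [19]. Since $b=L\widetilde f_\rho$, we have $\widetilde f_\rho-F_{t+1}=\prod_{i\le t}(I-\eta_iL)\,L^{r-1/2}g_0$, and the product lies between $0$ and $I$. Therefore

$$\|F_t\|\le\|g\|_\rho,\qquad\|F_{T+1}-\widetilde f_\rho\|_\rho\le\|g\|_\rho\,\sup_{\sigma\ge0}\sigma^r\mathrm e^{-\tau\sigma}\lesssim\lambda^r.\tag{9}$$

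The next three propositions are deterministic.

### 5.1 Reducing the MEE path to the least squares path

**Proposition 5.1.** *For each $l$, we have $\|f_{T+1,l}-F_{T+1,l}\|\lesssim\lambda^{-(p+3/2)}h^{-2p}$.*

*Proof.* We first rederive the path bound of [9, Theorem 5.1]. Take squared norms in (5), and use Jensen's inequality and $0\le\eta_tw_{ij}\le1$. This gives

$$\|f_{t+1,l}\|^2-\|f_{t,l}\|^2\le\frac{\eta_t}{m^2}\sum_{i,j\in D_l}w_{ij}\big[2\xi_{ij}f_{t,l}(x_i,x_j)+\xi_{ij}^2\big]\le4M^2C_G\,\eta_t,$$

because the bracket equals $(y_i-y_j)^2-f_{t,l}(x_i,x_j)^2$. At every step $t\le T$ we thus have $|\xi_{ij}|\le2M+2M\sqrt{C_G\tau}\lesssim\lambda^{-1/2}$.

The difference $d_t=f_{t,l}-F_{t,l}$ satisfies $d_1=0$ and

$$d_{t+1}=(I-\eta_tL_l)d_t+\eta_t\zeta_t,\qquad\zeta_t=\frac1{m^2}\sum_{i,j\in D_l}(w_{ij}-1)\,\xi_{ij}\,\widetilde K_{(x_i,x_j)}.$$

By (4), $\|\zeta_t\|\lesssim\lambda^{-(p+1/2)}h^{-2p}$. Since $\|I-\eta_tL_l\|\le1$, we get $\|d_{T+1}\|\le\tau\max_{t\le T}\|\zeta_t\|$, and $\tau\lesssim\lambda^{-1}$. □

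### 5.2 Error bound on a single machine

Put $u_{t,l}=F_{t,l}-F_t$. Subtracting the two recursions gives

$$u_{t+1,l}=(I-\eta_tL_l)u_{t,l}+\eta_t\Delta_l(F_t,1).\tag{10}$$

**Proposition 5.2.** *For each $l$ and all $t\le T+1$, we have $\|u_{t,l}\|\lesssim\lambda^{-1/2}\varepsilon_l+\lambda^{-1}\varepsilon_l^2$.*

*Proof.* By (9) and (7), $\|(F_t,1)\|\lesssim1$ and $1+\lambda\tau\lesssim1$. Apply Lemma 4.1 to (10) with $S=L_l$, and then Lemma 4.2:

$$\lambda^{1/2}\|u_{t,l}\|\le\|(L_l+\lambda)^{1/2}u_{t,l}\|\lesssim(1+\lambda^{-1/2}\varepsilon_l)\,\varepsilon_l.\qquad\square$$

### 5.3 Error bound for the average

**Proposition 5.3.** *The average $\bar u_t=\frac1k\sum_lu_{t,l}$ satisfies*

$$\|\bar u_{T+1}\|_\rho\lesssim Z:=\varepsilon_0+\frac1k\sum_{l=1}^k\big(\lambda^{-1/2}\varepsilon_l^2+\lambda^{-1}\varepsilon_l^3\big).$$

*Proof.* Substitute $L_lu_{t,l}=Lu_{t,l}-\Delta_l(u_{t,l},0)$ in (10) and average over $l$:

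$$\bar u_{t+1}=(I-\eta_tL)\bar u_t+\eta_t\bar\Delta(F_t,1)+\frac{\eta_t}k\sum_{l=1}^k\Delta_l(u_{t,l},0).$$

By linearity, $\bar u_t$ is a sum of $k+1$ sequences of the form in Lemma 4.1, all with $S=L$. One has $B=\bar\Delta$ and $v_t=(F_t,1)$. The others have $B=\Delta_l/k$ and $v_t=(u_{t,l},0)$. Hence

$$\|\bar u_{T+1}\|_\rho\le\|(L+\lambda)^{1/2}\bar u_{T+1}\|\lesssim\varepsilon_0+\frac1k\sum_{l=1}^k\varepsilon_l\max_{t\le T}\|u_{t,l}\|.$$

Proposition 5.2 completes the proof. □

### 5.4 The optimal rate

*Proof of Theorem 2.2.* Write

$$\bar f_{T+1}-\widetilde f_\rho=\frac1k\sum_{l=1}^k(f_{T+1,l}-F_{T+1,l})+\bar u_{T+1}+(F_{T+1}-\widetilde f_\rho).$$

Propositions 5.1 and 5.3 and the bound (9) give

$$\|\bar f_{T+1}-\widetilde f_\rho\|_\rho\lesssim\lambda^{-(p+3/2)}h^{-2p}+Z+\lambda^r.\tag{11}$$

For even $q\ge2$, apply Minkowski's inequality and Lemma 3.2 with the exponents $q$, $2q$ and $3q$. Since $r\ge\frac12$,

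$$|Z|_q\lesssim q^2\lambda^r+q^2\lambda^{-\frac12}\lambda^{r+\frac12}+q^3\lambda^{-1}\lambda^{\frac{3r}2+\frac34}\lesssim q^3\lambda^r.$$

Let $q$ be the least even integer with $q\ge\log\frac{12}\delta$, so that $q\le2\log\frac{12}\delta$. By Markov's inequality, $Z\le\mathrm e\,|Z|_q$ with confidence at least $1-\mathrm e^{-q}\ge1-\delta$. Inserting this in (11) and recalling $\lambda=N^{-1/(2r+s)}$ proves the theorem. □

## 6 Conclusions and Discussions

We have proved the main theorem of [9] from the spectral theorem and elementary inequalities. The savings come from two places.

First, the covariance identity (8) and the counting argument of Lemma 3.1 replace the martingale inequality and the permutation argument for distributed U-statistics. Because we work with moments, as in [2], the average over machines is handled by Minkowski's inequality. This avoids the union bound that costs four powers of $\log N$ in [9].

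Second, Lemma 4.1 replaces the estimates for operator products and step size sums in [9, Lemmas 4.1–4.4]. There, a forcing term that varies with time is bounded by taking an operator norm at each step and then summing over time. That sum has order $\log T$, which costs the fifth power of $\log N$. Keeping it out of the leading term requires further decompositions and a convergence rate for $F_t$ in $\mathcal H$. Summing over time within each eigendirection first produces no logarithm, so boundedness of $F_t$ is enough.

Finally, the proof uses the step sizes only through $0<\eta_t\le1/C_G$ and $\lambda^{-1}\lesssim\tau\lesssim\lambda^{-1}$. Theorem 2.2 therefore holds for every deterministic schedule with these two properties, monotone or not.
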